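\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Hh}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{How Much Can High Contrast Help? The Optimal Condition Number of Additive Substructuring Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Large jumps of a diffusion coefficient are known to improve some nonoverlapping domain decomposition methods. We determine how far this improvement can go for interface preconditioners that are the sum of arbitrary positive semidefinite subdomain matrices and a symmetric term of rank at most $M$. The class includes balancing and BDDC methods with any local scaling and any coarse space. We use P1 elements and any coefficient that is constant on each subdomain. The subdomains are shape-regular convex polygons in two dimensions, and cubes with a quasi-uniform mesh in three. For $M$ above a fixed multiple of the number of subdomains, we find the smallest attainable condition number up to constant factors, and an explicit Dirichlet-Robin algorithm attains this order. For a checkerboard with coefficient ratio $\epsilon\le1$, a quasi-uniform mesh and about $m$ coarse unknowns per subdomain, the order is $1+\epsilon\log^2(H/h)/m^2$ in two dimensions and $\ell+\epsilon\ell^2$ in three, where $\ell=1+\log_+(H/(mh))$. Finally, on a planar checkerboard with small $\epsilon$, suppose that the mesh gives relative energy error at most $\delta$ for a family of dipole loads. Then every preconditioner in the class has condition number at least $c\log^2(1/\delta)/m^2$, however high the contrast is.

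\medskip
\noindent{\bf Keywords:} Discontinuous coefficients, Domain decomposition, Cross points, Lower bounds, Coarse spaces.

\section{Introduction}
Nonoverlapping domain decomposition is a standard tool for diffusion problems with strongly discontinuous coefficients. Since the work of Bramble, Pasciak and Schatz \cite{BPS}, many preconditioners have been shown to satisfy the condition number bound $C(1+\log(H/h))^2$ uniformly in the jumps. Here $H$ and $h$ are the sizes of the subdomains and the elements. Examples are the balancing method \cite{MB}, BDDC and FETI-DP \cite{Do,MDT}; see also \cite{TW}.

The jumps can even be an advantage. This was shown for Robin methods by Gander and Dubois \cite{GD} and by Liu and Xu \cite{LX}. For a planar red-black checkerboard with $\epsilon=\nu_R/\nu_B$, Na and Xu \cite{NX} proved that the Dirichlet-Neumann (D-N) algorithm satisfies
\begin{equation}\label{nx}
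\kappa\le 1+C\epsilon(1+\log(H/h))^2 .
\end{equation}
They obtained a similar bound for a Robin-Robin (R-R) algorithm. Recently Liang, Ma, Wu and Xu \cite{LMWX} extended (\ref{nx}) to arbitrary planar red-black arrangements, using Neumann solves on whole black components.

All these are upper bounds for particular algorithms. The lower bounds of Brenner and Sung \cite{BS} and of Brenner and He \cite{BH} also concern particular algorithms. Larger coarse spaces can remove the logarithms \cite{BMN,PD}, but the theory of adaptive coarse spaces works with a given type of local solver. So the following question has, to our knowledge, remained open even for the Laplacian. \emph{Given the coefficient and the size of the coarse problem, what is the smallest condition number that any choice of local solvers, weights and coarse space can deliver?}

We answer it up to constants for the additive class (\ref{class}) below. The setting is P1 elements with arbitrary subdomainwise constant coefficients, on convex polygonal subdomains in 2D and cubic subdomains in 3D. The answer, Theorem \ref{main}, is expressed by a small resistor network attached to each cross point or subdomain edge. For checkerboards it has three consequences.
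\begin{itemize}
\item In 2D, with a bounded number of coarse unknowns per subdomain, the bound (\ref{nx}) is optimal in the whole class up to a constant factor. In particular, no local solver or scaling removes the factor $\log^2(H/h)$ for the Laplacian.
\item In 3D, contrast removes only one of the two logarithms. At every contrast, a bounded condition number requires a number of coarse unknowns per subdomain of order $H/h$, which is the size of the wirebasket.
\item In 2D, the gain in (\ref{nx}) is lost when accuracy is held fixed. If $\epsilon(1+\log(H/h))^2$ is small, the finite element solution for a dipole load has relative energy error close to one. On meshes that are accurate for these loads, we obtain a lower bound for the condition number in which $\epsilon$ does not appear.
\end{itemize}

Several ingredients have predecessors. Test functions with logarithmic profiles are used in \cite{BS,BH}. Lemma \ref{abstract} rests on the maximality of shorted operators \cite{An}. Coarse spaces graded towards cross points appear in \cite{SVZ}, and interface coefficients of size $1/r$ near corners in \cite{CNN}. Our passage from local inequalities to a coarse space follows the GenEO argument \cite{Sp}. The error bound uses Kellogg's singular function \cite{Ke} and the $\sqrt\epsilon$ conductance of a corner contact \cite{Kel}, which Li \cite{Li} recently used for an impossibility result on error estimators.

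Section 2 describes the model problem and the class of preconditioners. Section 3 states the main theorem and proves the lower bound. Section 4 constructs the Dirichlet-Robin algorithm and proves the upper bound. Section 5 treats the checkerboard case.

\section{Model problem and substructuring preconditioners}
\subsection{Geometric setting}
Let $\Omega\subset\mathbb R^d$ be divided into subdomains $\Omega_i$. We seek $u\in H_0^1(\Omega)$ with
\[
a(u,v):=\sum_i\nu_i\int_{\Omega_i}\nabla u\cdot\nabla v=(f,v)\qquad\forall v\in H_0^1(\Omega),
\]
where the $\nu_i$ are arbitrary positive numbers. Let $W\subset H^1_0(\Omega)$ be the P1 space on a conforming shape-regular simplicial mesh that resolves the subdomains. We make one of the following assumptions.
\begin{itemize}
\item[(A2)] $d=2$ and $\Omega$ is a Lipschitz polygon. The $\Omega_i$ are convex polygons with diameters at most $H$, sides at least $c_0H$ and angles in $[c_0,\pi-c_0]$. Two of them meet in a common side, in a common vertex, or not at all. The mesh may be arbitrarily graded.
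\item[(A3)] $d=3$, $\Omega$ is a box divided into a grid of cubes of side $H$, and the mesh is quasi-uniform with maximal diameter $h$.
\end{itemize}
All constants, including those in $\lesssim$ and $\asymp$, depend only on $c_0$, the shape regularity and, where it is assumed, the quasi-uniformity.

A \emph{face} $F$ is a $(d-1)$-dimensional side of a subdomain. A \emph{junction} $J$ is a vertex of a subdomain if $d=2$ and an edge if $d=3$. Faces and junctions not contained in $\partial\Omega$ are called interior. We write $i\sim J$ and $F\sim J$ for incidence. The number $N$ of junctions is comparable to the number of subdomains.

Let $r_J$ be the distance to $J$. In 2D let $h_J$ be the largest diameter of an element touching $J$, and in 3D let $h_J=h$. We use two elementary mesh properties. In 2D, an element $e\subset\overline\Omega_i$, $i\sim J$, that does not touch $J$ satisfies
\begin{equation}\label{mesh}
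h_J+\operatorname{diam}e\lesssim\dist(e,J).
\end{equation}
In 3D, let $(r,x_3)$ be coordinates on a face $F\sim J$ of $\Omega_i$, with $r=r_J$ and $x_3$ along $J$. The gradient of $v\in W$ is constant on each element, so
\begin{equation}\label{inv}
\int_J\max_{r\le 2h}|v(r,x_3)-v(0,x_3)|^2\,dx_3\lesssim|v|_{1,\Omega_i}^2 .
\end{equation}

\subsection{Preconditioned systems}
Let $V_\Gamma\neq\{0\}$ be the trace space of $W$ on $\Gamma=\bigcup_i\partial\Omega_i$. Let $\Hh_i$ be the discrete harmonic extension into $\Omega_i$, and put
\[
s_i(u,v)=\nu_i\int_{\Omega_i}\nabla\Hh_iu\cdot\nabla\Hh_iv,\qquad s=\sum_is_i .
\]
We write $s(u)=s(u,u)$, and similarly for other forms. The nodal matrix of $s$ is the Schur complement $S$. Let $R_i$ be the restriction to the nodes on $\partial\Omega_i$.

We define $\mathcal B_M$ to be the set of all symmetric positive definite matrices
\begin{equation}\label{class}
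B=B_0+\sum_iR_i^TB_iR_i,\qquad B_i=B_i^T\succeq0,\quad B_0=B_0^T,\quad\operatorname{rank}B_0\le M .
\end{equation}
The matrices may be dense and may depend on all the data. The coarse term $B_0$ may be indefinite. Our object is
\[
\kappa^*(M)=\inf_{B\in\mathcal B_M}\kappa(BS),\qquad \kappa=\lambda_{\max}/\lambda_{\min}.
\]

\begin{remark}\label{members}
BDDC has the form (\ref{class}) for any local scaling matrices, including deluxe scaling, with $M$ the number of primal unknowns. By \cite{MDT}, our lower bounds then also apply to the largest eigenvalue of the corresponding FETI-DP operator. A balancing correction on a space of dimension $M_0$ changes a preconditioner by a symmetric matrix of rank at most $2M_0$, so balancing methods are included as well.

The D-N algorithm of \cite{NX} applies $\widetilde S_B^{-1}$ to the system $\widetilde S$ from which the cross points have been eliminated. Here $S=S_R+S_B$ is the splitting by colours. Let $X$ be the $s$-minimal extension to the cross points, let $R_C$ be the restriction to them, and let $\mu$ be an eigenvalue of $\widetilde S_B^{-1}\widetilde S$. Then
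\[
B=X\widetilde S_B^{-1}X^T+\mu R_C^T(R_CSR_C^T)^{-1}R_C
\]
satisfies $\kappa(BS)=\kappa(\widetilde S_B^{-1}\widetilde S)$. Black subdomains are coupled only through cross points, so $B\in\mathcal B_{3N}$. The Neumann-Neumann algorithm of \cite{NX} is treated in the same way.

Multiplicative sweeps over the interface, and solvers on patches surrounding a junction as in \cite{Sm}, are covered only if their nonlocal part is counted in $M$.
\end{remark}

\section{Influence of the coefficients on the optimal condition number}
\subsection{The main result}
For an interior face $F$, let $\gamma_F$ be the smaller of the two adjacent coefficients. Let $\nu_J=\max_{i\sim J}\nu_i$. For an interior junction in 3D, let $\gamma_J$ be the second largest of the four coefficients at $J$, counted with multiplicity. In all other cases put $\gamma_F=0$ and $\gamma_J=0$.

Each $\Omega_i$ with $i\sim J$ has two faces $F_i,F_i'$ at $J$. For vectors $z=(z_F)_{F\sim J}$ with $z_F=0$ on boundary faces, and for $\xi>0$, define
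\begin{equation}\label{net}
E_J(z,\xi)=\sum_{i\sim J}\nu_i\Big[(z_{F_i}-z_{F_i'})^2+\xi^2(z_{F_i}^2+z_{F_i'}^2)\Big],\qquad
\Phi_J(\xi)=\max_{z\ne0}\frac{\sum_{F\sim J}\gamma_Fz_F^2}{E_J(z,\xi)} .
\end{equation}
If $J$ has no interior face, put $\Phi_J=0$. For an interior junction, $E_J$ is the energy of a ring of conductances $\nu_i$ that leaks to the ground at the relative rate $\xi^2$.

For an integer $m\ge1$ put $L_J=1+\log(H/h_J)$ and $\ell_m=1+\log_+(H/(mh))$, where $\log_+=\max(\log,0)$. Define
\begin{equation}\label{KJ}
K_J(m)=1+\Phi_J(\xi)+\frac{\gamma_J}{\nu_J\,\xi},\qquad
\xi=\begin{cases}m/L_J,&d=2,\\ 1/\ell_m,&d=3.\end{cases}
\end{equation}
Distributing $M\ge N$ unknowns among the junctions in the best way gives
\[
\mathcal K(M)=\min\Big\{\max_JK_J(m_J):\ m_J\in\{1,2,\dots\},\ \sum_Jm_J\le M\Big\}.
\]

\begin{theorem}\label{main}
Assume (A2) or (A3). There are positive constants $c,C,C_0$, independent of the coefficients, the mesh sizes, $N$ and $M$, such that
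\[
c\,\mathcal K(M)\le\kappa^*(M)\le C\,\mathcal K(M)\qquad\text{for all integers }M\ge C_0N .
\]
The upper bound is attained by Algorithm \ref{DR}.
\end{theorem}

We take $C_0\ge2$ to be an integer. Since $\kappa^*$ is nonincreasing, the lower bound at $C_0N$ also holds for all smaller $M$.

We record some properties of $K_J$. Let $\epsilon_F\le1$ be the ratio of the smaller to the larger coefficient at an interior face $F$. Then
\begin{equation}\label{Phi}
\frac{\sum_{F\sim J}\gamma_F}{2\sum_{i\sim J}\nu_i}\le\xi^2\Phi_J(\xi)\le\max_{F\sim J}\epsilon_F .
\end{equation}
The right inequality follows by dropping the differences in $E_J$. The left one holds for interior $J$ and follows by taking $z\equiv1$. Moreover $K_J$ is nonincreasing, and
\begin{equation}\label{doub}
K_J(Am)\ge A^{-2}K_J(m)\qquad\text{for every integer }A\ge1 ,
\end{equation}
because $E_J(z,A\xi)\le A^2E_J(z,\xi)$ and $\ell_m\le\ell_{Am}+\log A\le A\ell_{Am}$.

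\subsection{Lower bound}
Let $V_i\subset V_\Gamma$ consist of the functions that vanish at all nodes outside $\partial\Omega_i$. The spaces $V_i$ and $V_j$ are $s$-orthogonal unless some subdomain touches both $\Omega_i$ and $\Omega_j$. Hence the indices can be split into $N_c\lesssim1$ classes, within each of which the spaces are mutually orthogonal. The first lemma eliminates the unknown matrices in (\ref{class}).

\begin{lemma}\label{abstract}
Let $Z\subset V_\Gamma$ be a subspace with $\dim Z>(N_c+1)M$, and let $\Lambda>0$. Suppose that $\sum_is(u_i)\ge\Lambda s(u)$ whenever $u\in Z$ and $u=\sum_iu_i$ with $u_i\in V_i$. Then $\kappa^*(M)\ge\Lambda$.
\end{lemma}
\begin{proof}
Take $B\in\mathcal B_M$, scaled so that $G=BS$ has largest eigenvalue $1$. Let $P_i$ be the $s$-orthogonal projection onto $V_i$, and let $P=\sum_iP_i$. For a class $\alpha$ put
\[
G_\alpha=\sum_{i\in\alpha}R_i^TB_iR_iS,\qquad P_\alpha=\sum_{i\in\alpha}P_i .
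\]
Then $G_\alpha$ is $s$-selfadjoint and nonnegative. The operator $P_\alpha$ is an orthogonal projection whose range contains that of $G_\alpha$.

On $\ker(B_0S)$, which has codimension at most $M$, we have $s(G_\alpha u,u)\le s(Gu,u)\le s(u)$. So $G_\alpha$ has at most $M$ eigenvalues above $1$. If $u$ is orthogonal to the corresponding eigenvectors, then $s(G_\alpha u,u)\le s(P_\alpha u,u)$. Imposing this for all $\alpha$, together with $B_0Su=0$, we obtain
\[
s(Gu,u)\le s(Pu,u)
\]
on a subspace $Y$ of codimension at most $(N_c+1)M$.

The additive Schwarz identity \cite[Chapter 2]{TW} states that $s(P^{-1}u,u)$ is the minimum of $\sum_is(u_i)$ over all decompositions of $u$. By the min-max principle, $P$ has at least $\dim Z$ eigenvalues not exceeding $1/\Lambda$. The span of their eigenvectors meets $Y$ nontrivially. Therefore $\lambda_{\min}(G)\le1/\Lambda$.
\end{proof}

Fix $r_0=c_1H\le H/8$. In 3D let $J'$ be the middle third of $J$. The \emph{tube} $\Sigma_J$ consists of the points of the subdomains at $J$ with $r_J\le r_0$; in 3D we also require that their projection on $J$ lies in $J'$. We choose $c_1$ so small that the tubes are disjoint and each subdomain has a sector as its cross section for $r_J\le2r_0$. In 2D we also require, using (\ref{mesh}), that an element meeting $\Sigma_J\cap\{r_J>2h_J\}$ touches no junction. In 3D we assume $h\le r_0$ in this subsection, since otherwise $\mathcal K(M)\lesssim1$ and there is nothing to prove.

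Put $F_J=F\cap\Sigma_J\cap\{r_J>2h_J\}$ and
\[
q(u)=\sum_J\Big(\sum_{F\sim J}\gamma_F\int_{F_J}\frac{u^2}{r_J}+\gamma_J\int_{J'}u^2\Big).
\]
Terms containing $\gamma_J$ are absent in 2D. Local functions satisfy a Hardy inequality for this form.

\begin{lemma}\label{hardy}
If $u=\sum_iu_i$ with $u_i\in V_i$, then $q(u)\lesssim\sum_is(u_i)$.
\end{lemma}
\begin{proof}
A function $w\in V_i$ vanishes on $F_J$ unless $F$ is a face of $\Omega_i$. It vanishes on $J'$ unless $i\sim J$. Hence $q(u)\lesssim\sum_iq(u_i)$, and it suffices to bound each of the boundedly many terms of $q(w)$ by $Cs(w)$.

Let $F\sim J$ be the common face of $\Omega_i$ and $\Omega_j$. The second face $F'$ of $\Omega_j$ at $J$ is not a face of $\Omega_i$, so $w=0$ on $F'_J$. Integrate along the circular arcs around $J$ from $F'$ to $F$. This gives $w^2/r\le\pi\int|\nabla\Hh_jw|^2r\,d\theta$ on $F_J$. Since $\gamma_F\le\nu_j$, the term for $(F,J)$ is at most $\pi s_j(w)$.

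Now let $d=3$, let $J$ be interior and let $i\sim J$. There is $j\sim J$ with $j\ne i$ and $\nu_j\ge\gamma_J$. At least one face of $\Omega_j$ at $J$ is not a face of $\Omega_i$. On that face $w(2h,x_3)=0$ for $x_3\in J'$. By (\ref{inv}), $\gamma_J\int_{J'}w^2\lesssim s_j(w)$.
\end{proof}

Functions that vary slowly in $\log r_J$ violate the corresponding global inequality.

\begin{lemma}\label{test}
There is a constant $C_1$ with the following property. If $K_J(m)\ge C_1$, there are $m$ nonzero functions $v\in W$, with disjoint supports in $\Sigma_J$, such that $q(v)\gtrsim K_J(m)\,a(v,v)$.
\end{lemma}
\begin{proof}
Take $\xi$ from (\ref{KJ}) and put $T=1/(10\xi)$. By (\ref{Phi}), $K_J(m)\le1+\xi^{-2}+\xi^{-1}$, so $T$ is as large as we wish if $C_1$ is large. For $C_1\geq3$, one of the last two terms in (\ref{KJ}) is at least $K_J(m)/3$.

Suppose first that this term is $\Phi_J(\xi)$. Let $z$ be a maximizer in (\ref{net}). Let $\Theta(\theta)$ be the function of the angle around $J$ that equals $z_F$ on $F$ and is linear in each subdomain. Let $\psi$ be the trapezoidal function with support $[1,4]$ that equals $1$ on $[2,3]$. For $0\le k<m$ define
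\[
\begin{array}{lll}
v_k=\psi(t/T-5k)\,\Theta(\theta),& t=\log(r_0/r_J),& d=2,\\[3pt]
v_k=\psi(t/T)\,\Theta(\theta)\,\psi(15mx_3/H-5k),\quad& t=\log(r_0/(mr_J)),\quad& d=3,
\end{array}
\]
where $x_3\in[0,H/3]$ runs along $J'$. These functions vanish on $\partial\Omega$. For large $C_1$, the ranges $t\le5mT=L_J/2$ in 2D and $t\le5T=\ell_m/2$ in 3D lie in $\{r_J>2h_J\}$. In $\Omega_i$ we have
\[
|\nabla v_k|\lesssim r_J^{-1}\Big(|z_{F_i}-z_{F_i'}|+\xi(|z_{F_i}|+|z_{F_i'}|)\Big).
\]
For the $x_3$-derivative this uses $m/H\le e^{-T}/r_J\le10\xi/r_J$ on the support.

Let $\pi_h$ be nodal interpolation. On an element meeting the support, $t$ varies by at most a constant; in 2D this is (\ref{mesh}). In 3D we also have $h\le e^{-5T}H/m$. So for large $T$ the functions $\pi_hv_k$ have disjoint supports in $\Sigma_J$, and on $F$ they equal $z_F$ on the central half of the plateau in each variable. On each element $|\nabla\pi_hv_k|\lesssim\sup|\nabla v_k|$. With $\sigma=(H/m)^{d-2}$ we obtain
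\[
a(\pi_hv_k,\pi_hv_k)\lesssim\sigma T\,E_J(z,\xi),\qquad q(\pi_hv_k)\gtrsim\sigma T\sum_{F\sim J}\gamma_Fz_F^2 .
\]
This proves the claim in the first case.

Otherwise $d=3$, $J$ is interior, and $\gamma_J/(\nu_J\xi)\ge K_J(m)/3$. Replace the factor $\psi(t/T)\Theta(\theta)$ by $\min\{1,(t/T-1)_+\}$, which equals $1$ near $J$. The radial derivative is at most $10\xi/r_J$ and is supported in $T\le t\le2T$. The axial derivative is at most $15m/H$ and is supported in $t\ge T$. Hence
\[
a(\pi_hv_k,\pi_hv_k)\lesssim\nu_J\sigma(\xi^2T+e^{-2T})\lesssim\nu_J\sigma\xi,\qquad q(\pi_hv_k)\gtrsim\gamma_J\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\tau=\mathcal K(M)$. Let $n_J$ be the largest $n\le M$ with $K_J(n)\ge\tau$, or $0$ if there is none. If $\sum_J(n_J+1)\le M$, the choice $m_J=n_J+1$ would give $\max_JK_J(m_J)<\tau$. Hence $\sum_Jn_J>M-N\ge M/2$.

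Put $A=2(N_c+1)$. If $\tau<A^2C_1$, the bound follows from $\kappa^*\ge1$. Otherwise (\ref{doub}) gives $K_J(An_J)\ge A^{-2}\tau\ge C_1$ whenever $n_J\ge1$. Apply Lemma \ref{test} with $m=An_J$ at all these junctions, and let $Z$ be the span of the traces of the resulting functions.

The traces are nonzero and the supports are disjoint. Therefore $\dim Z=A\sum_Jn_J>(N_c+1)M$. Since harmonic extension minimizes the energy, we also have $q(u)\gtrsim\tau s(u)$ on $Z$. Lemmas \ref{hardy} and \ref{abstract} now give $\kappa^*(M)\gtrsim\tau$.
\end{proof}

\begin{remark}
The theorem concerns condition numbers, not conjugate gradient iteration counts. However, the lower bound is not caused by a few outlying eigenvalues. Any $k$ eigenvalues of $BS$ can be moved into the rest of the spectrum by a symmetric change of $B$ of rank $k$. So the ratio of the extreme remaining eigenvalues is at least $\kappa^*(M+k)$.
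\end{remark}

\section{An optimal Dirichlet-Robin algorithm}
\subsection{Local problems}
Order the subdomains by their coefficients, breaking ties by the index. Each interior face, and in 3D each interior junction, is \emph{owned} by the highest subdomain containing it. Let $I_Fu$ and $I_Ju$ keep the values of $u$ at the nodes in the relative interior of $F$ and $J$, and vanish at all other nodes. The operator $I_J$ is used only in 3D. Let $I_i$ be the sum of these operators over the objects owned by $\Omega_i$. Subdomain vertices have no owner.

Put $n_{F,J}(u)=\int_Fu^2/(r_J+h_J)$ and $n_F=\sum_{J\sim F}n_{F,J}$, and define
\begin{align*}
b_i(u)&=s_i(u)+\sum_{F\subset\partial\Omega_i}\gamma_Fn_F(u)+\sum_{J\sim i}\gamma_J\int_Ju^2,\\
Q_J(u)&=\sum_{F\sim J}\gamma_Fn_{F,J}(u)+\gamma_J\int_Ju^2 .
\end{align*}
Inverting $b_i$ on $I_iV_\Gamma$ is one boundary value problem on $\Omega_i$. It has zero Dirichlet data at the nodes that are not owned. At the others it has a Robin condition whose coefficient grows like the inverse distance to the junctions.

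\begin{lemma}\label{local}
We have $s(w)\lesssim b_i(w)$ for $w\in I_iV_\Gamma$. If $u\in V_\Gamma$ vanishes at the vertices of $\Omega_i$, then
\[
b_i(I_iu)\lesssim b_i(u)\le s_i(u)+\sum_{J\sim i}Q_J(u).
\]
\end{lemma}
\begin{proof}
Let $h_x$ be the mesh size at a node $x$. The weight in $n_F$ varies by a bounded factor on each element, so
\begin{equation}\label{lump}
n_F(u)\asymp\sum_{x\in\overline F}\sum_{J\sim F}\frac{h_x^{d-1}}{r_J(x)+h_J}\,u(x)^2,\qquad\int_Ju^2\asymp h\sum_{x\in\overline J}u(x)^2 .
\end{equation}
Let $F$ be a face of both $\Omega_j$ and $\Omega_i$, where $j=i$ is allowed, and in 3D let $J\sim j$. We claim that
\begin{equation}\label{cut}
|\Hh_jI_Fu|^2_{1,\Omega_j}\lesssim|\Hh_iu|_{1,\Omega_i}^2+n_F(u),\qquad|\Hh_jI_Ju|^2_{1,\Omega_j}\lesssim\int_Ju^2 .
\end{equation}
The second estimate follows by extending with zero nodal values.

For the first we use the standard bound
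\[
|\Hh_jg|_{1,\Omega_j}^2\lesssim|g|^2_{H^{1/2}(F)}+\int_F\frac{g^2}{\dist(\cdot,\partial F)}
\]
for finite element traces $g$ supported in $\overline F$. It combines the characterization of $H^{1/2}_{00}(F)$ \cite{TW} with Scott-Zhang interpolation \cite{SZ}, and it needs only shape regularity. Take $g=I_Fu$. The hat function of a node $x$ inside $F$ is bounded on $F$ by $\min\{1,C\dist(\cdot,\partial F)/h_x\}$. By (\ref{mesh}) and (\ref{lump}), the integral is therefore $\lesssim n_F(u)$. On $F$ we have $g=u-y$, where $y$ keeps only the nodal values on $\partial F$. The trace theorem gives $|u|_{H^{1/2}(F)}\lesssim|\Hh_iu|_{1,\Omega_i}$. Applied to the extension of $y$ with zero nodal values, it gives
\[
|y|^2_{H^{1/2}(F)}\lesssim\sum_{x\in\partial F}h_x^{d-2}u(x)^2\lesssim n_F(u).
\]
This proves (\ref{cut}).

Let $w\in I_iV_\Gamma$ and $j\ne i$. On $\partial\Omega_j$, $w$ is the sum of $I_Fw$ and $I_Jw$ over the common objects owned by $\Omega_i$. For these, $\nu_j=\gamma_F\le\nu_i$ and $\nu_j\le\gamma_J$, respectively. So (\ref{cut}) gives $s_j(w)\lesssim b_i(w)$, and the first assertion follows.

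Now let $u$ vanish at the vertices of $\Omega_i$. On $\partial\Omega_i$, $u-I_iu$ is the sum of $I_Fu$ and $I_Ju$ over the interior objects that $\Omega_i$ does not own. For these, $\nu_i=\gamma_F$ and $\nu_i\le\gamma_J$, respectively. So (\ref{cut}) gives $s_i(I_iu)\lesssim b_i(u)$. The other terms of $b_i(I_iu)$ are bounded by (\ref{lump}).
\end{proof}

\subsection{Coarse space}
The next lemma is a converse to Lemma \ref{test}.

\begin{lemma}\label{junction}
For every junction $J$ and every $m\ge1$ there are at most $Cm$ explicit averages over parts of the faces $F\sim J$ with the following property. If these averages of $u\in V_\Gamma$ vanish, then
\[
Q_J(u)\lesssim K_J(m)\sum_{i\sim J}s_i(u).
\]
\end{lemma}
\begin{proof}
Let $v$ be the discrete harmonic extension of $u$, write $r=r_J$, and take $\xi$ from (\ref{KJ}). In 2D put $r_1=r_0$. In 3D put $r_1=2^{-p}H$, where $2^p\le m<2^{p+1}$. Let $k_*$ be the least $k\ge0$ with $2^{-k}r_1\le h_J$.

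For $0\le k\le k_*$ let $z_F^k$ be the mean of $u$ on $F$ with respect to $r\in(2^{-k-1}r_1,2^{-k}r_1)$. In 3D it is a function of $x_3$, and $\|\cdot\|$ denotes the $L^2(J)$ norm. In 2D, $\|\cdot\|$ is the absolute value. In each cross section of $\Omega_i$, apply the scale-invariant trace and Poincar\'e inequalities on the dyadic annular sectors, on unions of two consecutive ones, and on the last full sector $r<2^{-k_*}r_1$. For $F\in\{F_i,F_i'\}$ this gives
\begin{gather}
\sum_{k\le k_*}\|z_{F_i}^k-z_{F_i'}^k\|^2+\sum_{k<k_*}\|z_F^{k+1}-z_F^k\|^2\lesssim|v|^2_{1,\Omega_i},\label{dy1}\\
\int_{F\cap\{r<r_1\}}\frac{u^2}{r+h_J}\lesssim\sum_{k\le k_*}\|z_F^k\|^2+|v|^2_{1,\Omega_i}.\label{dy2}
\end{gather}
We now choose the constraints so that also
\begin{equation}\label{dy3}
\xi^2\sum_{k\le k_*}\|z_F^k\|^2+\int_{F\cap\{r>r_1\}}\frac{u^2}r\lesssim|v|^2_{1,\Omega_i}.
\end{equation}

\emph{The case $d=2$.} Let $p_*=\lceil(k_*+1)/m\rceil$, and require $z_F^k=0$ whenever $p_*$ divides $k$. These are at most $m$ constraints per face. Telescoping within blocks of length $p_*$ gives
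\[
\sum_k|z_F^k|^2\le(p_*-1)^2\sum_k|z_F^{k+1}-z_F^k|^2 .
\]
Since $p_*-1\le(k_*+1)/m\lesssim1/\xi$, the sum in (\ref{dy3}) is bounded by (\ref{dy1}). Since $z_F^0=0$, the trace and Poincar\'e inequalities on $\Omega_i$ give $\int_Fu^2\lesssim H|v|^2_{1,\Omega_i}$. This bounds the integral.

\emph{The case $d=3$.} For $0\le j\le p$, tile the strip $2^{-j-1}H<r<2^{-j}H$ of $F$ by $2^{j+1}$ squares, and require $u$ to have mean zero on each square. These are fewer than $4m$ constraints per face. The cubes erected on the squares inside $\Omega_i$ are disjoint. The trace and Poincar\'e inequalities on them give
\[
\int_{F\cap\{r>r_1/2\}}\frac{u^2}{r}\lesssim|v|^2_{1,\Omega_i}.
\]
In particular $\|z_F^0\|\lesssim|v|_{1,\Omega_i}$. As $k_*+1\lesssim\ell_m$, telescoping and (\ref{dy1}) yield
\begin{equation}\label{dy4}
\|z_F^k\|^2\lesssim\ell_m|v|^2_{1,\Omega_i}\qquad(0\le k\le k_*).
\end{equation}
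Summing over $k$ proves (\ref{dy3}).

In both cases apply the definition of $\Phi_J$ to each vector $(z_F^k)_{F\sim J}$, and in 3D integrate over $x_3$. By (\ref{dy1}) and (\ref{dy3}),
\[
\sum_k\sum_{F\sim J}\gamma_F\|z_F^k\|^2\lesssim\Phi_J(\xi)\sum_{i\sim J}s_i(u).
\]
Together with (\ref{dy2}) and (\ref{dy3}), this bounds the face terms of $Q_J(u)$ by $C(1+\Phi_J(\xi))\sum_{i\sim J}s_i(u)$. For the remaining term in 3D, take $i\sim J$ with $\nu_i=\nu_J$. Then (\ref{inv}) and (\ref{dy4}) with $k=k_*$ give $\gamma_J\int_Ju^2\lesssim(\gamma_J/\nu_J)\ell_ms_i(u)$.
\end{proof}

Fix integers $m_J\ge1$. Let $\mathcal N_i$ index the subdomains that share a junction with $\Omega_i$, including $\Omega_i$ itself. Let $X_i$ be the restriction of $V_\Gamma$ to their boundaries, and put $\hat s_i=\sum_{j\in\mathcal N_i}s_j$. Let $U_i\subset X_i$ consist of the functions that vanish at the vertices of $\Omega_i$ and satisfy the constraints of Lemma \ref{junction} with $m=m_J$ for all $J\sim i$.

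The kernel of $\hat s_i$ contains only constants, so $\hat s_i$ is positive definite on $U_i$. Thus $X_i=U_i\oplus U_i^\perp$ with respect to $\hat s_i$, and $\dim U_i^\perp\lesssim\sum_{J\sim i}m_J$. The space $U_i^\perp$ consists of the minimizers of $\hat s_i$ with prescribed constraint values. It is computed locally and without eigenvalue problems. We define
\[
V_0=\operatorname{span}\{\text{nodal functions of the subdomain vertices in }\Omega\}+\sum_iI_iU_i^\perp .
\]
Then $\dim V_0\le C_2\sum_Jm_J$ for a constant $C_2$.

\begin{algorithm}[The Dirichlet-Robin preconditioner]\label{DR}
For a residual $g\in V_\Gamma'$:\\
\textbf{Step 1.} For each $i$, find $w_i\in I_iV_\Gamma$ with $b_i(w_i,v)=g(v)$ for all $v\in I_iV_\Gamma$.\\
\textbf{Step 2.} Find $w_0\in V_0$ with $s(w_0,v)=g(v)$ for all $v\in V_0$.\\
\textbf{Step 3.} Set $B_{DR}\,g=w_0+\sum_iw_i$.
\end{algorithm}

\subsection{Condition number estimate}
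\begin{theorem}\label{upper}
Assume (A2) or (A3). Then $B_{DR}\in\mathcal B_{\dim V_0}$ and $\kappa(B_{DR}S)\lesssim\max_JK_J(m_J)$.
\end{theorem}
\begin{proof}
We use the abstract Schwarz theory \cite[Chapter 2]{TW}. The first part of Lemma \ref{local} and the splitting into $N_c$ classes give $\lambda_{\max}(B_{DR}S)\lesssim1$.

Let $\tau=\max_JK_J(m_J)$ and $u\in V_\Gamma$. Let $\Pi_iu$ be the $\hat s_i$-orthogonal projection onto $U_i$ of the restriction of $u$, and put $u_i=I_i\Pi_iu$. By Lemmas \ref{local} and \ref{junction},
\[
\sum_ib_i(u_i)\lesssim\tau\sum_i\hat s_i(\Pi_iu)\le\tau\sum_i\hat s_i(u)\lesssim\tau s(u).
\]
The remainder is
\[
u_0=u-\sum_iu_i=\Big(u-\sum_iI_iu\Big)+\sum_iI_i(u-\Pi_iu).
\]
The first term is a combination of vertex functions, so $u_0\in V_0$. Moreover $s(u_0)\lesssim s(u)+\sum_is(u_i)\lesssim\tau s(u)$. This stable decomposition shows that $B_{DR}$ is positive definite and that $\lambda_{\min}(B_{DR}S)\gtrsim1/\tau$. The form (\ref{class}) is clear from the algorithm.
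\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $(m_J^*)$ attain $\mathcal K(M)$. Fix an integer $A\ge2C_2$ and run Algorithm \ref{DR} with $m_J=\lceil m_J^*/A\rceil$. If $M\ge2C_2N$, then $\dim V_0\le C_2(M/A+N)\le M$. By (\ref{doub}),
\[
K_J(m_J)\le A^2K_J(Am_J)\le A^2K_J(m_J^*)\le A^2\mathcal K(M).
\]
Theorem \ref{upper} completes the proof.
\end{proof}

\begin{remark}
In 2D, suppose that $\epsilon_F\le\epsilon$ on every interior face. By (\ref{Phi}), Algorithm \ref{DR} with $m_J=1$ has $\kappa\lesssim1+\epsilon\max_JL_J^2$. Thus, up to a constant factor, the gain in (\ref{nx}) needs neither two coefficient values nor a red-black colouring.
\end{remark}

\section{The checkerboard case}
In this section $\Omega=(0,1)^d$ is divided into $n^d$ squares or cubes of side $H=1/n$, with $n\ge2$. The coefficient alternates between $\nu_B=1$ and $\nu_R=\epsilon\le1$.

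\subsection{Fixed mesh}
\begin{corollary}\label{checker}
On a quasi-uniform mesh, for every integer $m\ge C_0$,
\[
\kappa^*(mN)\asymp
\begin{cases}
1+\epsilon\,\big(1+\log(H/h)\big)^2/m^2,&d=2,\\[2pt]
\ell_m+\epsilon\,\ell_m^2,&d=3.
\end{cases}
\]
The lower bounds hold for all $m\ge1$.
\end{corollary}
\begin{proof}
By (\ref{Phi}), $\Phi_J(\xi)\le\epsilon\xi^{-2}$ at all junctions, and $\Phi_J(\xi)\ge\frac12\epsilon\xi^{-2}$ at interior ones. In 3D, $\gamma_J=\nu_J$ at interior junctions. The choice $m_J=m$ bounds $\mathcal K(mN)$ from above. At least $N/9$ junctions are interior, so every admissible choice has $m_J\le9m$ at one of them. With (\ref{doub}) this bounds $\mathcal K(mN)$ from below. Now apply Theorem \ref{main}. For $m<C_0$ use $\kappa^*(mN)\ge\kappa^*(C_0mN)$ and (\ref{doub}).
\end{proof}

\begin{remark}
By Remark \ref{members} and (\ref{nx}), the planar D-N algorithm of \cite{NX} has optimal order among all members of the class with $M\lesssim N$. In 3D, no such member has a condition number of smaller order than $\log(H/h)$, whatever the contrast. For the Laplacian, a method in $\mathcal B_{mN}$ that guarantees $\kappa\le\tau$, such as adaptive BDDC, must have $m\gtrsim\tau^{-1/2}\log(H/h)$ in 2D and $m\ge e^{-C\sqrt\tau}H/h$ in 3D.
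\end{remark}

\subsection{Fixed accuracy}
Now let $d=2$ and $n\ge4$, and allow any shape-regular mesh. Let $\mathcal J$ be the set of corners of the black squares that do not touch $\partial\Omega$. Then $\#\mathcal J\ge(n-2)^2-1\ge N/9$.

For $J\in\mathcal J$ let $\Omega_1$ be such a square at $J$, and let $\Omega_2$ be the other black square at $J$. Let $\omega_i\subset\Omega_i$ be the concentric square of side $H/2$, and let $\bar v_i$ be the mean of $v$ over $\omega_i$. The \emph{dipole load} $f_J$ is defined by $(f_J,v)=\bar v_1-\bar v_2$. Let $u$ and $u_h$ be the exact and the finite element solutions for this load, and put
\[
\delta_J^2=\frac{a(u-u_h,u-u_h)}{a(u,u)} .
\]
The quantity $\sqrt\epsilon L_J$, which governs the condition number, also limits the accuracy.

\begin{theorem}\label{error}
There are constants $\epsilon_0,C>0$ such that, for $\epsilon\le\epsilon_0$ and every $J\in\mathcal J$,
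\[
\delta_J\ge\exp(-C\sqrt\epsilon\,L_J).
\]
\end{theorem}
\begin{proof}
Put $g=a(u,u)=\bar u_1-\bar u_2$ and $g_h=a(u_h,u_h)=(f_J,u_h)$. Choose $\rho\le H/4$ with $\rho\asymp h_J$ such that the disc of radius $\rho$ about $J$ is covered by the elements touching $J$.

\emph{Step 1: the exact energy is large.} Let $\varrho$ be the distance to the nearest corner of $\Omega_1$, and set
\[
w=(\varrho/H)^{\sqrt\epsilon}\,\big(1-2\dist(\cdot,\Omega_1)/\varrho\big)_+ .
\]
This function is supported in $\Omega_1$ and its four red neighbours, vanishes on $\partial\Omega$, and satisfies $(f_J,w)\ge1/4$. On its support $\varrho\le H$, and in both colours $\nu|\nabla w|^2\lesssim\epsilon\varrho^{-2}(\varrho/H)^{2\sqrt\epsilon}$. Hence $a(w,w)\lesssim\sqrt\epsilon$, and
\begin{equation}\label{g}
g\ge(f_J,w)^2/a(w,w)\gtrsim\epsilon^{-1/2}.
\end{equation}

\emph{Step 2: a bound for small $\sqrt\epsilon L_J$.} Telescope the dyadic means as in (\ref{dy1}) down to the radius $\rho$, and use the inverse inequality on the elements at $J$. This gives $|v(J)-\bar v_i|^2\lesssim L_J|v|^2_{1,\Omega_i}$ for $v\in W$ and $i=1,2$. Taking $v=u_h$, we get $g_h^2\lesssim L_Jg_h$. By Galerkin orthogonality and (\ref{g}),
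\begin{equation}\label{small}
\delta_J^2=1-g_h/g\ge1-C_3\sqrt\epsilon L_J .
\end{equation}

\emph{Step 3: the singular mode is present.} Use polar coordinates at $J$, with $\Omega_1$ in $0<\theta<\pi/2$. Let $\lambda=\frac4\pi\arctan\sqrt\epsilon\asymp\sqrt\epsilon$, and define Kellogg's angular function by
\[
\varphi(\theta)=\begin{cases}\cos\big(\lambda(\theta-\pi/4)\big),&0\le\theta\le\pi/2,\\ \epsilon^{-1/2}\sin\big(\lambda(3\pi/4-\theta)\big),&\pi/2\le\theta\le\pi,\end{cases}
\qquad\varphi(\theta+\pi)=-\varphi(\theta).
\]
Both $\varphi$ and $\nu\varphi'$ are continuous, so $-(\nu\varphi')'=\lambda^2\nu\varphi$ on the circle. Also $|\varphi|\le1$ and $\int\nu\varphi\,d\theta=0$.

For $v\in H^1_0(\Omega)$ put $\hat v(r)=\int_0^{2\pi}\nu v\varphi\,d\theta$. Then $\lambda^2\hat v=\int\nu\,\partial_\theta v\,\varphi'\,d\theta$ and $\int\nu\varphi'^2\,d\theta\le2\pi\lambda^2$. The Cauchy-Schwarz inequality gives
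\begin{equation}\label{mode}
\int_0^{H/4}\big(\hat v'^2+\lambda^2r^{-2}\hat v^2\big)\,r\,dr\le2\pi\,a(v,v).
\end{equation}
The load vanishes for $r<H/4$. Testing with radial functions times $\varphi$ gives $r(r\hat u')'=\lambda^2\hat u$ there. By (\ref{mode}) the solution $r^{-\lambda}$ is excluded, so $\hat u(r)=\hat u(H/4)(4r/H)^\lambda$.

The function $\varphi$ has mean zero on each red quadrant, and $c_\lambda:=\int_0^{\pi/2}\varphi\,d\theta\ge1$. The trace and Poincar\'e inequalities on the four squares at $J$ therefore give
\[
|\hat u(H/4)-c_\lambda(\bar u_1-\bar u_2)|\lesssim\sqrt g .
\]
By (\ref{g}) we may choose $\epsilon_0$ so that $\hat u(H/4)\ge g/2$ and $\lambda\le1/4$.

\emph{Step 4: the mesh misses part of this mode.} For $r\le\rho$, the function $u_h-u_h(J)$ is homogeneous of degree one. Hence $\hat u_h$ is a multiple of $r$ there. For every real $b$,
\[
\int_0^1\big[(\lambda t^{\lambda-1}-b)^2+\lambda^2(t^{\lambda-1}-b)^2\big]\,t\,dt=\lambda-2b\lambda+\tfrac12b^2(1+\lambda^2)\ge\lambda-2\lambda^2\ge\frac\lambda2 .
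\]
Apply (\ref{mode}) to $v=u-u_h$, keeping only $r=\rho t\le\rho$. Since $\lambda g\gtrsim1$ by (\ref{g}), we obtain
\begin{equation}\label{large}
\delta_J^2\ge\frac{\lambda\,\hat u(\rho)^2}{4\pi g}\gtrsim\lambda g\,(4\rho/H)^{2\lambda}\gtrsim\exp(-C\sqrt\epsilon L_J).
\end{equation}

If $C_3\sqrt\epsilon L_J\le1/2$, the theorem follows from (\ref{small}) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$. Otherwise the constant factor in (\ref{large}) can be absorbed in the exponential.
\end{proof}

\begin{theorem}\label{nofree}
Consider the planar checkerboard with $n\ge4$ and $\epsilon\le\epsilon_0$ on any shape-regular mesh. Suppose that $\delta_J\le\delta<1$ for all $J\in\mathcal J$. Then for every integer $m\ge1$ and every $B\in\mathcal B_{mN}$,
\[
\kappa(BS)\ge c\Big(1+\frac{\log^2(1/\delta)}{m^2}\Big),
\]
where $c>0$ depends only on the shape regularity.
\end{theorem}
\begin{proof}
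By Theorem \ref{error}, $\epsilon L_J^2\gtrsim\log^2(1/\delta)$ for $J\in\mathcal J$. If $\sum_Jm_J\le C_0mN$, then $m_J\le9C_0m$ for some $J\in\mathcal J$. For this $J$, (\ref{Phi}) gives
\[
K_J(m_J)\ge1+\frac{\epsilon L_J^2}{2m_J^2}\gtrsim1+\frac{\log^2(1/\delta)}{m^2}.
\]
The claim follows from $\kappa(BS)\ge\kappa^*(C_0mN)$ and Theorem \ref{main}.
\end{proof}

\begin{remark}
On a fixed mesh, (\ref{nx}) shows that the D-N condition number tends to $1$ as $\epsilon\to0$. Theorem \ref{error} shows that the relative error for the dipole loads then also tends to $1$. The discrete black squares exchange flux through their common node with conductance at least $c/L_J$, whereas the true conductance is $O(\sqrt\epsilon)$. Refining the mesh enough to correct this cancels the factor $\epsilon$ in the condition number. This effect is specific to cross points, and it does not affect the two-subdomain results of \cite{GD,NX}.
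\end{remark}

\end{document}
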